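# What Definitions Add to the HOL Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Definitions in higher-order logic (HOL) are known to prove nothing new over initial HOL, which includes Hilbert choice. The kernel of HOL Light and Candle has no such axiom, and its inference rules are intuitionistic. We show that type definitions are not conservative over this kernel, and we determine what they add. Our base theories have no constant but equality. They may contain extensionality, description, choice and any axioms without type variables.

Suppose that type definitions require a proof of non-emptiness, as in Isabelle/HOL. Then a sentence of the base language follows from definitions, including overloaded constant specifications, exactly when its double negation follows from one further axiom. Type definitions that require a witness term, as in HOL Light, are strictly weaker over the kernel. We characterise them by sequences of retractions.

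For either form, the kernel with definitions has exactly Gödel–Dummett logic as its propositional logic, and its first-order logic is not finitely axiomatisable. Over any selection of the five standard axioms, definitions are conservative exactly when the selection includes choice, or both excluded middle and description. We also give a form of type definition that is conservative over the kernel.

## 1 Introduction

A theorem prover of the HOL family rests on inference rules, definitional mechanisms and a few axioms. In HOL Light [18] and its verified relative Candle [19], the rules only govern equality. They yield intuitionistic logic, and excluded middle is derived later from the axiom of choice. The definitional mechanisms are available before any axiom is asserted.

These mechanisms are trusted not to act as hidden axioms. An extension of a theory is *conservative* if each of its theorems in the old language is a theorem of the old theory. Kunčar and Popescu [20] prove that definitions, overloaded or not, are conservative over initial HOL, a classical theory with choice and infinity. Gengelbach and Weber [16] prove a relative version for theories above initial HOL.

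On the semantic side less is assumed. Gengelbach, Åman Pohjola and Weber [15] extend set-theoretic models along definitions, starting from the axiom-free context `init_ctxt`. They conjecture a syntactic counterpart of their theorem. The generality of their starting point raises a question that the syntactic results leave open: what can be proved from definitions when the axioms are absent?

This paper answers that question. The abstraction function of a type definition is total, so the defined subset becomes a retract of its host type. In classical set theory every non-empty subset is a retract, but in the kernel this is a substantial assumption. The definition of a two-element type already proves $\forall q.\ \neg q\lor\neg\neg q$. So the syntactic counterpart fails over `init_ctxt`. We do not address the conjecture for theories above initial HOL, and the soundness of the classical provers is unaffected.

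One might expect that definitions simply make the kernel classical. They do not: each closed instance of excluded middle follows from one type definition, but no definitional theory over the kernel proves $\forall q.\ q\lor\neg q$. The exact answer is given by the *weak retraction axiom*

$$
\mathsf{WR}:\qquad \forall A_{\alpha\to\mathsf{Bool}}.\ \neg\neg\Big((\exists x.\,A\,x)\Rightarrow \exists r.\ \forall x.\ A\,(r\,x)\land(A\,x\Rightarrow r\,x=x)\Big).
$$

Section 2 fixes the logic and a semantics in monoid actions. Section 3 derives consequences of type definitions, and Section 4 shows by a translation that all consequences arise in this way. Section 5 decides when definitions are conservative. Section 6 studies the logic that results when excluded middle and choice are absent. Section 7 discusses related work. The proofs are not mechanised.

**Contributions.** A *base* is a theory without constants other than equality. Its axioms may be extensionality, description, choice and any sentences without type variables (Section 2.3).

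- With the type definitions of Isabelle/HOL, a sentence $\varphi$ in the language of a base $B$ is provable in some definitional extension if and only if $B+\mathsf{WR}\vdash\neg\neg\varphi$. Four type definitions always suffice (Theorem 8). The type definitions of HOL Light have their own exact description (Theorem 4), and over the kernel they do not prove $\mathsf{WR}$ (Proposition 17).
- We classify the selections from extensionality, infinity, description, excluded middle and choice over which definitions are conservative (Theorem 9).
- Replacing the abstraction function by a factorisation axiom restores conservativity over all bases without description and choice (Theorem 10).
- Over the kernel, with or without extensionality, infinity and description, definitions yield exactly Gödel–Dummett propositional logic (Theorem 13). The resulting first-order logic encodes the arithmetical theorems of classical higher-order arithmetic and is not finitely axiomatisable (Theorem 16).

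All results allow constant specification and ad-hoc overloading.

## 2 Background

We use the syntax and the theory extensions of [2, 15].

### 2.1 Types and terms

Types are built from type variables and type constructors. The built-in constructors are $\mathsf{Bool}$ and $\to$. Terms are simply typed $\lambda$-terms, taken up to renaming of bound variables. Equality is the only built-in constant. A *formula* is a term of type $\mathsf{Bool}$. A *sentence* is a formula without free term variables; it may contain type variables.

### 2.2 Inference system

The *kernel* derives sequents from the axioms of a theory by the following rules. Hypotheses accumulate unless stated otherwise.

- REFL, BETA, ASSUME: $\vdash t=t$, and $\vdash(\lambda x.\,t)\,x=t$, and $p\vdash p$.
- TRANS: from $s=t$ and $t=u$ infer $s=u$.
- MK_COMB: from $f=g$ and $s=t$ infer $f\,s=g\,t$.
- ABS: from $s=t$ infer $(\lambda x.\,s)=(\lambda x.\,t)$, if $x$ is not free in the hypotheses.
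- EQ_MP: from $p=q$ and $p$ infer $q$.
- DEDUCT_ANTISYM: from $\Gamma\vdash p$ and $\Delta\vdash q$ infer $(\Gamma\setminus\{q\})\cup(\Delta\setminus\{p\})\vdash p=q$.
- INST, INST_TYPE: substitute for term variables or type variables throughout a sequent.

The connectives are the usual abbreviations:

$$
\begin{aligned}
\top&:=\big((\lambda p.\,p)=(\lambda p.\,p)\big) & p\land q&:=\big((\lambda f.\,f\,p\,q)=(\lambda f.\,f\,\top\,\top)\big)\\
p\Rightarrow q&:=\big((p\land q)=p\big) & \forall x.\,p&:=\big((\lambda x.\,p)=(\lambda x.\,\top)\big)\\
\bot&:=\forall p.\,p & \exists x.\,p&:=\forall r.\ (\forall x.\ p\Rightarrow r)\Rightarrow r\\
\neg p&:=p\Rightarrow\bot & p\lor q&:=\forall r.\ (p\Rightarrow r)\Rightarrow(q\Rightarrow r)\Rightarrow r
\end{aligned}
$$

Without any axiom, the kernel derives $\beta$-conversion and intuitionistic natural deduction. It also proves that equivalent formulas are equal, and that

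$$
(\forall x.\ s=t)\Rightarrow(\lambda x.\,s)=(\lambda x.\,t). \tag{$\xi$}
$$

Arguments inside the kernel use only these principles and the axioms that we name.

### 2.3 Theory extensions

The five *standard axioms* are:

$$
\begin{aligned}
\mathsf{Ext}&:\ \forall f_{\alpha\to\beta}.\ (\lambda x.\,f\,x)=f\\
\mathsf{Inf}&:\ \exists f_{\mathsf{ind}\to\mathsf{ind}}.\ (\forall x\,y.\ f\,x=f\,y\Rightarrow x=y)\land\neg\forall y.\,\exists x.\ y=f\,x\\
\mathsf{EM}&:\ \forall q.\ q\lor\neg q\\
\mathsf{Desc}&:\ \exists\iota_{(\alpha\to\mathsf{Bool})\to\alpha}.\ \forall x.\ \iota\,(\lambda y.\ y=x)=x\\
\mathsf{AC}&:\ \exists\iota_{(\alpha\to\mathsf{Bool})\to\alpha}.\ \forall P\,x.\ P\,x\Rightarrow P\,(\iota\,P)
\end{aligned}
$$

Description and choice are stated existentially, so they need no constant.

The context `init_ctxt` contains only the built-in symbols. A *base* $B$ extends it by finitely many nullary type constructors and axioms. Each axiom must be a sentence without type variables, or one of $\mathsf{Ext}$, $\mathsf{Desc}$ and $\mathsf{AC}$. Types and terms over the signature of $B$ are *pure*.

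A base is *standard* if it declares at most the type $\mathsf{ind}$ and has only standard axioms. A standard base is *intuitionistic* if its axioms are among $\mathsf{Ext}$, $\mathsf{Inf}$ and $\mathsf{Desc}$. In particular, `init_ctxt` is intuitionistic.

A *definitional extension* of $B$ adds a finite list of updates, subject to the conditions of Section 2.5. Each update is a declaration of a type constructor or a constant, a type definition, or a constant specification.

### 2.4 Type definitions

Let $p:\sigma\to\mathsf{Bool}$ be a closed term such that the current theory proves $\exists x.\,p\,x$. A *type definition* by $p$ introduces a type $\kappa$, which is a new constructor applied to the type variables of $p$. It also introduces constants $\mathsf{abs}:\sigma\to\kappa$ and $\mathsf{rep}:\kappa\to\sigma$ with the axioms

$$
\mathsf{abs}\,(\mathsf{rep}\,a)=a,\qquad p\,x=\big(\mathsf{rep}\,(\mathsf{abs}\,x)=x\big).
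$$

The existential premise is that of Isabelle/HOL. HOL Light, Candle and [15] ask for a theorem $p\,w$ instead, where $w$ is any term. We call such a definition *witnessed*.

We write $\mathrm{Def}(B)$ for the set of pure sentences that are provable in some definitional extension of $B$. Its subset $\mathrm{Def}^{w}(B)$ is obtained by allowing only witnessed type definitions. An open formula counts as a member if its universal closure does.

We also consider a weaker mechanism. A *subtype definition* has the premise $\exists x.\,p\,x$ and introduces only $\kappa$ and $\mathsf{rep}$. Its axioms are

$$
\begin{gathered}
p\,(\mathsf{rep}\,a),\qquad \mathsf{rep}\,a=\mathsf{rep}\,b\Rightarrow a=b,\\
(\forall y_\beta.\ p\,(f\,y))\Rightarrow\exists g_{\beta\to\kappa}.\ \forall y.\ \mathsf{rep}\,(g\,y)=f\,y,
\end{gathered}
$$

where $\beta$ is a fresh type variable. A *subtype extension* is like a definitional extension, with subtype definitions in place of type definitions.

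### 2.5 Constant specification and non-cyclic theories

A *constant specification* [4] starts from a theorem $x_1=t_1,\dots,x_n=t_n\vdash q$. Each $t_i$ is closed, and its type variables occur in its type. The free variables of $q$ are among the $x_i$. The update asserts $q$ with constants $c_i$ in place of the $x_i$. These constants are either new or, in the *overloaded* case, instances of constants introduced by a declaration. Equality cannot be overloaded.

We say that $c_i$ is *defined by* $t_i$, and that a type $\kappa$ as above is *defined by* $p$. We impose the two conditions of [2, 15, 21].

First, no type or constant is an instance of two different defined symbols.

Second, dependencies terminate. Write $u\rightsquigarrow v$ in the following cases:

1. $u$ is defined by $t$, and $v$ is a non-built-in constant or an outermost non-built-in type of $t$;
2. $u$ is a constant, and $v$ is an outermost non-built-in type in its type;
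3. $u$ is a type constructor application with argument $v$.

The closure $\rightsquigarrow^{\downarrow}$ of this relation under type substitution must have no infinite path. Both conditions hold automatically when nothing is overloaded [2].

### 2.6 Semantics

The set-theoretic semantics of [15] validates excluded middle and choice. To prove that formulas are underivable, we use the standard interpretation of intuitionistic type theory in a topos [22, Part II], specialised to monoid actions.

Let $M$ be a monoid with unit $e$. An *$M$-set* is a set with a right action $x\mapsto xm$. An element is *fixed* if $xm=x$ for all $m$. The set $\mathbb N$ always carries the trivial action.

- $\mathsf{Bool}$ denotes the set $\Omega$ of right ideals of $M$, including $\emptyset$. The action is $I\cdot m=\{k\mid mk\in I\}$.
- A function type denotes the set $Y^X$ of equivariant maps $M\times X\to Y$. The action is $(fm)(k,x)=f(mk,x)$.

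An equivariant map $h:X\to Y$ gives a fixed element $(m,x)\mapsto h(x)$ of $Y^X$. Moreover, $Y^{\mathbb N}$ is isomorphic to the set of all sequences in $Y$ with the pointwise action.

A *model* consists of $M$, a class $\mathcal C$ of $M$-sets, and a member of $\mathcal C$ for each declared type. The class must contain $\Omega$ and be closed under exponentials, and each of its members must have a fixed element. A *valuation* $\rho$ assigns members of $\mathcal C$ to type variables and elements to term variables. The valuation $\rho m$ results from acting on these elements. Pure terms are interpreted by

$$
\begin{gathered}
[\![s\,t]\!]\rho=([\![s]\!]\rho)(e,[\![t]\!]\rho),\qquad
([\![\lambda x.\,t]\!]\rho)(m,a)=[\![t]\!]\big((\rho m)[x\mapsto a]\big),\\
[\![s=t]\!]\rho=\{m\mid([\![s]\!]\rho)m=([\![t]\!]\rho)m\}.
\end{gathered}
$$

Then $[\![t]\!](\rho m)=([\![t]\!]\rho)m$. We say that $\rho$ *forces* $\varphi$ if $[\![\varphi]\!]\rho=M$. Forcing treats $=$, $\bot$, $\land$, $\lor$ and $\exists$ as ordinary truth does. For the other connectives:

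- $\rho$ forces $\varphi\Rightarrow\psi$ iff each $\rho m$ that forces $\varphi$ also forces $\psi$;
- $\rho$ forces $\forall x.\,\varphi$ iff each $(\rho m)[x\mapsto a]$ forces $\varphi$.

A formula is *valid* if all valuations force it. The kernel is sound: if $\Gamma\vdash\varphi$ is derivable from valid axioms, then each valuation that forces $\Gamma$ forces $\varphi$.

The axiom $\mathsf{Ext}$ is always valid. The axiom $\mathsf{Inf}$ is valid if $\mathsf{ind}$ has an equivariant self-map that is injective but not surjective. For a sentence $\varphi$, forcing does not depend on the term variables. Hence $\neg\varphi$ is forced iff $\varphi$ is not, and $\neg\neg\varphi$ is forced iff $\varphi$ is.

## 3 Retractions

We abbreviate

$$
\begin{aligned}
\mathsf{Ret}(A,r)&:=\forall x.\ A\,(r\,x)\land(A\,x\Rightarrow r\,x=x),\\
\mathsf{Split}(A)&:=(\exists x.\,A\,x)\Rightarrow\exists r.\,\mathsf{Ret}(A,r).
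\end{aligned}
$$

Thus $\mathsf{WR}$ is the sentence $\forall A.\ \neg\neg\,\mathsf{Split}(A)$.

**Lemma 1.** *After a type definition by $p$, the closed term $r_p:=\lambda x.\ \mathsf{rep}\,(\mathsf{abs}\,x)$ provably satisfies $\mathsf{Ret}(p,r_p)$.*

*Proof.* The second axiom says that $p\,x$ holds iff $r_p\,x=x$. The first gives $r_p\,(r_p\,x)=r_p\,x$. ∎

**Proposition 2.** *Over any base, witnessed type definitions prove the following.*

- (a) $\varphi\lor\neg\varphi$ *for a given sentence $\varphi$, by one definition.*
- (b) $\forall q.\ \neg q\lor\neg\neg q$, *by defining a two-element type.*
- (c) $\forall A_{\alpha\to\mathsf{Bool}}.\ \exists x.\ \big((\exists y.\,A\,y)\Rightarrow A\,x\big)$, *by defining the type of non-empty sets.*
- (d) $\forall q_1\,q_2.\ (q_1\Rightarrow q_2)\lor(q_2\Rightarrow q_1)$, *by the definitions in* (b) *and* (c).

*Proof.* (a) Take $p:=\lambda x.\ \neg x\lor\varphi$ with witness $\bot$, and put $b:=r_p\,\top$. Then $\neg b\lor\varphi$. If $\varphi$ holds, so does $p\,\top$, and hence $b=\top$. So $\neg b$ implies $\neg\varphi$.

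(b) Take $p:=\lambda x.\ x\lor\neg x$ with witness $\top$. Then $r_p\,q\lor\neg(r_p\,q)$. Each of $q$ and $\neg q$ implies $r_p\,q=q$. So the first disjunct implies $\neg\neg q$, and the second implies $\neg q$.

(c) Take $p:=\lambda A.\ \exists x.\,A\,x$ with witness $\lambda x.\,\top$. For any $A$ there is an $x$ with $r_p\,A\,x$. If $\exists y.\,A\,y$, then $r_p\,A=A$, and so $A\,x$.

(d) Apply (c) to $A:=\lambda x.\ (x\land q_1)\lor(\neg x\land q_2)$. This gives an $x$ such that each of $q_1$ and $q_2$ implies $A\,x$. By (b), either $\neg x$ or $\neg\neg x$. In the first case $A\,x$ implies $q_2$, and in the second it implies $q_1$. ∎

Part (a) does not apply to a variable, since the predicate of a type definition must be closed. With the existential premise, however, we can name a potential counterexample by a closed term and then refute it.

**Proposition 3.** *Over any base, three type definitions prove $\mathsf{WR}$.*

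*Proof.* The first definition is that of Proposition 2(c). By that proposition, the closed predicate

$$
p_2:=\lambda A_{\alpha\to\mathsf{Bool}}.\ (\exists A'.\ \neg\mathsf{Split}(A'))\Rightarrow\neg\mathsf{Split}(A)
$$

is provably inhabited. Define a type by $p_2$. The term $A_0:=r_{p_2}\,(\lambda x.\,\top)$ is closed and satisfies $p_2\,A_0$.

Likewise, the closed predicate $p_3:=\lambda x.\ (\exists y.\,A_0\,y)\Rightarrow A_0\,x$ is provably inhabited. Define a type by $p_3$. If $\exists y.\,A_0\,y$, then $p_3$ and $A_0$ hold of the same elements, so $\mathsf{Ret}(A_0,r_{p_3})$. This proves $\mathsf{Split}(A_0)$.

Together with $p_2\,A_0$ we obtain $\neg\exists A'.\ \neg\mathsf{Split}(A')$, which is equivalent to $\mathsf{WR}$. ∎

## 4 Elimination of Definitions

In this section we show that retractions account for everything that definitions prove.

Fix a base $B$. A *chain* $H$ is a list of pure formulas $H_1,\dots,H_m$ with distinct variables $z_1,\dots,z_m$, called its *parameters*. Each $H_i$ is either

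- an *element step* $A_i\,z_i$, or
- a *retraction step* $\mathsf{Ret}(A_i,z_i)$.

In both cases, the free variables of $A_i$ must be among $z_1,\dots,z_{i-1}$, and we require

$$
B;\,H_1,\dots,H_{i-1}\vdash\exists x.\,A_i\,x.
$$

Here the formulas after the semicolon are hypotheses. The chain is *explicit* if for each $i$ there is a pure term $w_i$, with arbitrary free variables, such that $B;H_1,\dots,H_{i-1}\vdash A_i\,w_i$.

**Theorem 4.** *Let $B$ be a base and $\varphi$ a pure sentence.*

- (a) $\varphi\in\mathrm{Def}(B)$ *iff $B;H\vdash\varphi$ for some chain $H$.*
- (b) $\varphi\in\mathrm{Def}^{w}(B)$ *iff $B;H\vdash\varphi$ for some explicit chain $H$.*
- (c) *Suppose that $B$ contains neither $\mathsf{Desc}$ nor $\mathsf{AC}$. If a subtype extension of $B$ proves $\varphi$, then $B;H\vdash\varphi$ for a chain $H$ of element steps.*

For the forward directions, fix an extension $D$ of $B$ by $N$ updates. Let $D_j$ consist of $B$ and the first $j$ updates. We speak of the *total case* in (a) and (b), and of the *subtype case* in (c).

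### 4.1 Preparations

We replace the axiom of each constant specification by the equations $c_i=t_i$. By induction on $j$, the modified $D_j$ proves the axioms of the original $D_j$. So all premises of updates remain provable, and the dependencies are unchanged.

We also push each use of INST_TYPE to the leaves of a derivation, after renaming its variables apart. From now on, derivations use arbitrary type instances of axioms and do not use INST_TYPE. Type variables then behave like atomic pure types.

A *symbol* is a type over the signature of $D$, or an instance of a constant other than equality. The *symbols of a term* are the types of its subterms and its constants other than equality. Write $u\succ_j v$ in the following cases:

1. $u=\sigma\to\tau$ and $v\in\{\sigma,\tau\}$;
2. $u$ is a constant and $v$ is its type;
3. $u=\theta u_0$, where $D_j$ defines $u_0$ by $t$, and $v$ is a symbol of $\theta t$.

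In case 3, $u$ determines both the definition and $\theta t$. Hence each symbol has finitely many successors.

The relation $\succ_j$ has no infinite path. Steps of kind 1, and steps to a constant, are already $\rightsquigarrow^\downarrow$-steps. Any other step from $u$ leads to a type that is built by $\to$ from $\mathsf{Bool}$ and from types $v$ with $u\rightsquigarrow^\downarrow v$. Now $\mathsf{Bool}$ has no successor, and only steps of kind 1 leave a function type. So an infinite path reaches such a $v$ after finitely many further steps. It would therefore contract to an infinite $\rightsquigarrow^\downarrow$-path.

### 4.2 Interpretations

We interpret each type by a partial equivalence relation on a pure type. In the total case we also keep a function that selects a representative of each class. Pure types keep their own equality, so we need not assume $\mathsf{Ext}$.

A *$j$-interpretation* consists of a chain $H$, a finite set $S$ of symbols closed under $\succ_j$, and the following pure data:

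- for each type $\tau\in S$, a type $|\tau|$, a relation ${\approx_\tau}:|\tau|\to|\tau|\to\mathsf{Bool}$ and a term $d_\tau:|\tau|$;
- in the total case, for each type $\tau\in S$, a term $n_\tau:|\tau|\to|\tau|$;
- for each constant $c\in S$ of type $\tau$, a term $c^*:|\tau|$.

All free variables of these terms are parameters of $H$.

For a term $t$ with symbols in $S$, the translation $t^*$ replaces each constant $c$ by $c^*$ and equality at $\tau$ by $\approx_\tau$. It replaces the variables of type $\tau$ by variables of type $|\tau|$. Distinct variables stay distinct and avoid the parameters; we keep their names.

The data must satisfy three conditions.

**(I1)** From $B;H$ it is provable that each $\approx_\tau$ is symmetric and transitive, that $d_\tau\approx d_\tau$, and that $c^*\approx c^*$. In the total case it is also provable that

$$
n_\tau\,x\approx n_\tau\,x,\qquad x\approx y\ \Rightarrow\ n_\tau\,x=n_\tau\,y\ \land\ n_\tau\,x\approx x.
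$$

**(I2)** If $\tau$ is pure, then $|\tau|=\tau$ and $\approx_\tau$ is equality. If $\sigma\to\tau$ is not pure, then $|\sigma\to\tau|=|\sigma|\to|\tau|$ and

$$
f\approx g\ :=\ \forall x\,y.\ x\approx_\sigma y\Rightarrow f\,x\approx_\tau g\,y.
$$

**(I3)** If $c\in S$ and $c=t$ is an instance of a defining equation of $D_j$, then $c^*$ is $t^*$. If $\kappa\in S$ is an instance of a type defined in $D_j$, with instantiated predicate $p:\sigma\to\mathsf{Bool}$, then

$$
|\kappa|=|\sigma|,\qquad x\approx_\kappa y\ :=\ x\approx_\sigma y\land p^*\,x.
$$

The corresponding instances of $\mathsf{rep}$ and $\mathsf{abs}$, if they lie in $S$, are interpreted by

$$
\mathsf{rep}^*:=\lambda x.\,x,\qquad \mathsf{abs}^*:=\lambda x.\ n_\kappa\,(n_\sigma\,x).
$$

A $j$-interpretation is also an $i$-interpretation for each $i\le j$, and it remains one when its chain is lengthened. By (I2), pure sentences translate to themselves.

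For the next two lemmas we fix a $j$-interpretation and argue under $B;H$. At every function type in $S$ we have

$$
f\approx g\land x\approx y\ \Rightarrow\ f\,x\approx g\,y, \tag{1}
$$

$$
(\forall x\,y.\ x\approx y\Rightarrow s[x]\approx t[y])\ \Rightarrow\ (\lambda x.\,s[x])\approx(\lambda y.\,t[y]). \tag{2}
$$

At pure types these follow from congruence and $(\xi)$. At other types they follow from (I2).

**Lemma 5.** *Let $t$ have its symbols in $S$ and its free variables among $\vec x$. Then $\vec x\approx\vec y$ implies $t^*[\vec x]\approx t^*[\vec y]$.*

*Proof.* We use induction on $t$. Variables are immediate, and (I1) covers the constants in $S$. Application and abstraction follow from (1) and (2).

Equality at a pure type is related to itself by reflexivity. For equality at another type, we must show that $x\approx x'$ and $y\approx y'$ imply $(x\approx y)=(x'\approx y')$. The two sides are equivalent by symmetry and transitivity, hence equal. ∎

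The translation commutes with the propositional connectives, whose abbreviations involve only pure types. Unfolding the quantifiers and using (I2) gives

$$
(\forall x.\,q)^*\Leftrightarrow\forall x.\ (x\approx x\Rightarrow q^*),\qquad
(\exists x.\,q)^*\Leftrightarrow\exists x.\ (x\approx x\land q^*). \tag{3}
$$

**Lemma 6.** *Suppose that $\Gamma\vdash q$ has a derivation from instances of axioms of $D_j$, and that all symbols of this derivation lie in $S$. Let $\vec x$ be the free variables of the sequent. Then $B;\,H,\ \vec x\approx\vec x,\ \Gamma^*\vdash q^*$.*

*Proof.* We use induction on the derivation. If a variable of type $\tau$ is free in a premise but not in the conclusion, its remaining hypothesis is removed by substituting $d_\tau$.

*Rules.* REFL and BETA follow from Lemma 5, TRANS from transitivity, and MK_COMB from (1). The rules ASSUME, EQ_MP and DEDUCT_ANTISYM translate to themselves, since $\approx_{\mathsf{Bool}}$ is equality. For INST, translation commutes with substitution, and Lemma 5 discharges the hypotheses on the substituted terms.

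For ABS, let $x\approx y$. Then $x\approx x$, so the induction hypothesis gives $s^*[x]\approx t^*[x]$. Lemma 5 gives $t^*[x]\approx t^*[y]$. Now apply transitivity and (2).

*Axioms of $B$.* Pure instances translate to themselves. An impure instance of $\mathsf{Ext}$ says that $f\approx f$ implies $(\lambda x.\,f\,x)\approx f$, which holds by (I2).

An instance of $\mathsf{Desc}$ or $\mathsf{AC}$ at an impure type $\tau$ occurs only in the total case. Take $\iota$ from the same axiom at $|\tau|$. Write $n$ for $n_\tau$ and put

$$
\widehat P:=\lambda y.\ n\,y=y\land P\,(n\,y),\qquad \iota':=\lambda P.\ n\,(\iota\,\widehat P).
$$

If $P\approx P'$, then $P\,(n\,y)=P'\,(n\,y)$ for all $y$. So $\widehat P=\widehat{P'}$ by $(\xi)$, and it follows that $\iota'\approx\iota'$. Now let $x\approx x$. By (I1), $n\,x\approx x$ and $n\,(n\,x)=n\,x$.

- For $\mathsf{Desc}$, let $P$ be $\lambda y.\ y\approx x$. Then $\widehat P\,y$ holds iff $y=n\,x$. Hence $\iota\,\widehat P=n\,x$, and $\iota'\,P\approx x$.
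- For $\mathsf{AC}$, let $P\approx P$ and $P\,x$. Then $\widehat P\,(n\,x)$ holds, and therefore $\widehat P\,(\iota\,\widehat P)$. The second conjunct of this formula is $P\,(\iota'\,P)$.

*Defining equations.* By (I3), $c=t$ translates to $t^*\approx t^*$, which holds by Lemma 5.

*Type definitions.* By Lemma 5 and (1), $p^*$ respects $\approx_\sigma$. If $x\approx_\kappa x$, then $n_\sigma\,x\approx_\kappa x$, and so $\mathsf{abs}^*\,x\approx_\kappa x$. This proves the first axiom and one direction of the second. For the other direction, $p^*\,(\mathsf{abs}^*\,x)$ always holds by (I1). So $\mathsf{abs}^*\,x\approx_\sigma x$ implies $p^*\,x$.

*Subtype definitions.* The first two axioms are immediate from the definition of $\approx_\kappa$. In the third, we are given $f\approx f$, and $p^*\,(f\,y)$ whenever $y\approx y$. Then $y\approx y'$ implies $f\,y\approx_\kappa f\,y'$. By (3), we may take $g:=f$. ∎

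### 4.3 Constructing interpretations

Overloading causes one difficulty. The proof that a defined type is non-empty may mention constants that are later defined in terms of that very type. Such uses are not recorded as dependencies. Classically, one could distinguish cases on whether the predicate is inhabited. We instead interpret the non-emptiness proof in an auxiliary interpretation that ignores the later definitions.

**Lemma 7.** *Every $j$-interpretation extends to a $j$-interpretation that contains a given symbol $u$. If all type definitions are witnessed, an explicit chain stays explicit. In the subtype case, only element steps are added.*

*Proof.* We use induction on $j$, with an inner induction on $u$ along $\succ_j$. By the inner hypothesis we may assume that all successors of $u$ lie in $S$. If $u\in S$, we are done. Otherwise there are five cases.

*A pure type.* Use (I2), and let $n_u$ be the identity. Let $d_u$ be the parameter of a new element step for $\lambda x.\,\top$. Any variable is a witness for this step.

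*An impure function type $\sigma\to\tau$.* Use (I2), and put

$$
d_u:=\lambda x.\,d_\tau,\qquad n_u:=\lambda f\,x.\ n_\tau\,(f\,(n_\sigma\,x)).
$$

Symmetry, transitivity and $d_u\approx d_u$ are inherited from $\sigma$ and $\tau$. Since $x\approx y$ implies $n_\sigma\,x=n_\sigma\,y$, we have $n_u\,f\approx n_u\,f$.

Let $f\approx g$. Then $f\,(n_\sigma\,x)\approx g\,(n_\sigma\,x)$ for every $x$, so $n_u\,f=n_u\,g$ by $(\xi)$. Moreover, $x\approx y$ implies $n_u\,f\,x\approx f\,(n_\sigma\,x)\approx f\,y$. Hence $n_u\,f\approx f$.

*An instance $\kappa$ of a type defined by update $i\le j$.* Let $p:\sigma\to\mathsf{Bool}$ be the instantiated predicate. Its symbols lie in $S$, so we can form

$$
A:=\lambda x.\ x\approx_\sigma x\land p^*\,x.
$$

Instantiating the premise of the definition gives a derivation of $\exists x.\,p\,x$ from instances of axioms of $D_{i-1}$.

Regard the current interpretation as an $(i-1)$-interpretation. By the outer hypothesis it extends to an $(i-1)$-interpretation, with chain $H'$, that contains all symbols of this derivation. The data on $S$ are unchanged, so Lemma 6 and (3) give

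$$
B;H'\vdash\exists x.\,A\,x.
$$

If the definition is witnessed, we use the derivation of $p\,w$ instead. Lemmas 5 and 6 then give $B;H'\vdash A\,w'$, where $w'$ results from $w^*$ by substituting the terms $d_\tau$ for the free variables of $w$.

We now discard the auxiliary data outside $S$, but keep the chain $H'$. This is again a $j$-interpretation. Define $|\kappa|$ and $\approx_\kappa$ by (I3). The relation is symmetric and transitive because $p^*$ respects $\approx_\sigma$.

In the subtype case, append the step $A\,z$ and put $d_\kappa:=z$. In the total case, append $\mathsf{Ret}(A,z)$ and put

$$
d_\kappa:=z\,d_\sigma,\qquad n_\kappa:=\lambda x.\ z\,(n_\sigma\,x).
$$

All values of $z$ satisfy $A$, so they are related to themselves by $\approx_\kappa$. Let $x\approx_\kappa y$. Then $n_\sigma\,x=n_\sigma\,y$, and hence $n_\kappa\,x=n_\kappa\,y$. Also $A\,(n_\sigma\,x)$ holds, so $n_\kappa\,x=n_\sigma\,x\approx_\kappa x$.

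*Any other type.* Take $\mathsf{Bool}$ with equality, $d_u:=\top$, and the identity for $n_u$.

*A constant of type $\tau$.* If (I3) prescribes $u^*$, use that term. Then $u^*\approx u^*$ holds by Lemma 5 for a defining equation, by the definition of $\approx_\kappa$ for $\mathsf{rep}$, and by (I1) for $\mathsf{abs}$. Otherwise put $u^*:=d_\tau$. ∎

*Proof of Theorem 4.* Suppose that $D\vdash\varphi$. By Lemma 7, the empty $N$-interpretation extends to one that contains all symbols of a derivation of $\varphi$. Lemma 6 gives $B;H\vdash\varphi^*$, and $\varphi^*$ is $\varphi$. The chain has the required form by Lemma 7. This proves (c) and the forward directions of (a) and (b).

Conversely, let $B;H\vdash\varphi$. We successively find closed terms $t_i$, in a growing definitional extension, that provably satisfy $H_i$ when substituted for the parameters.

Let $p$ be $A_i$ with $t_1,\dots,t_{i-1}$ substituted. It is closed and provably inhabited, and it has a witness if $H$ is explicit. Define a type by $p$. For a retraction step put $t_i:=r_p$. For an element step, declare a constant $c$ of the host type and put $t_i:=r_p\,c$. By Lemma 1, $t_i$ is as required. Substituting all $t_i$ into $B;H\vdash\varphi$ proves $\varphi$. ∎

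### 4.4 The consequences of definitions

We can now prove the main result. Here $\mathsf{WR}$ is added as an axiom, so its type variable may be instantiated.

**Theorem 8.** *For every base $B$ and every pure sentence $\varphi$,*

$$
\varphi\in\mathrm{Def}(B)\quad\text{iff}\quad B+\mathsf{WR}\vdash\neg\neg\varphi.
$$

*In that case $\varphi$ follows from four type definitions, three of which do not depend on $B$ or $\varphi$.*

*Proof.* Let $\varphi\in\mathrm{Def}(B)$, and take a chain with $B;H\vdash\varphi$. For each $i$ we have

$$
B+\mathsf{WR};\,H_1,\dots,H_{i-1}\vdash\neg\neg\exists z_i.\,H_i.
$$

For an element step this follows from the definition of a chain. For a retraction step we also apply $\mathsf{WR}$ to $A_i$.

The variable $z_i$ is free neither in $\varphi$ nor in the earlier steps. So if $H_1,\dots,H_i$ imply $\neg\neg\varphi$, then $H_1,\dots,H_{i-1}$ do too. Removing the steps from last to first gives $B+\mathsf{WR}\vdash\neg\neg\varphi$.

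Conversely, the three definitions of Proposition 3 prove $\mathsf{WR}$, and hence $\neg\neg\varphi$. The definition of Proposition 2(a) then gives $\varphi$. ∎

## 5 Conservativity

### 5.1 The axioms that are needed

Theorem 8 and Propositions 2(a) and 3 give a general criterion. All definitional extensions of a base $B$ are conservative iff $B$ proves $\mathsf{WR}$ and proves $\varphi\lor\neg\varphi$ for every pure sentence $\varphi$. For standard bases the answer is explicit, and it is the same for both forms of type definition.

**Theorem 9.** *For a standard base $B$ the following are equivalent.*

1. *Every definitional extension of $B$ is conservative.*
2. *Every extension of $B$ by one witnessed type definition is conservative.*
3. *$B$ contains $\mathsf{AC}$, or contains both $\mathsf{EM}$ and $\mathsf{Desc}$.*

*Proof.* Clearly 1 implies 2.

*3 implies 1.* The axiom $\mathsf{AC}$ implies $\mathsf{Desc}$. It also implies $\mathsf{EM}$, by Diaconescu's argument [9]. Indeed, put $a:=\iota\,(\lambda x.\ \neg x\lor q)$ and $b:=\iota\,(\lambda x.\ x\lor q)$. Then $q\lor(\neg a\land b)$. By $(\xi)$, $q$ implies $a=b$, so the second disjunct implies $\neg q$.

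So assume $\mathsf{EM}$ and $\mathsf{Desc}$. If $A\,a$ holds, then

$$
\lambda x.\ \iota\,\big(\lambda y.\ (A\,x\land y=x)\lor(\neg A\,x\land y=a)\big)
$$

is a retraction onto $A$. Hence $B\vdash\mathsf{WR}$, and Theorem 8 gives conservativity.

*2 implies 3.* If 3 fails, the axioms of $B$ are among $\mathsf{Ext},\mathsf{Inf},\mathsf{Desc}$ or among $\mathsf{Ext},\mathsf{Inf},\mathsf{EM}$. We give a countermodel for each case.

In the first case, let $M=\{e,a,b\}$ with $am=a$ and $bm=b$ for all $m$. Let $\mathcal C$ be the least class that contains $\Omega$, and contains $Y^X$ whenever $Y\in\mathcal C$ and $X$ has a fixed element.

At any type $\beta_1\to\dots\to\beta_k\to\mathsf{Bool}$, description follows from $\mathsf{Ext}$, with $\iota:=\lambda P\,\vec y.\ \exists f.\ P\,f\land f\,\vec y$. So $\mathsf{Desc}$ holds at every member of $\mathcal C$. Interpret $\mathsf{ind}$ by $\Omega^{\mathbb N}$. The map $(u_0,u_1,\dots)\mapsto(u_0,u_0,u_1,\dots)$ validates $\mathsf{Inf}$.

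The ideal $q=\{a\}$ satisfies $q\cdot a=M$ and $q\cdot b=\emptyset$. It therefore forces neither $\neg q$ nor $\neg\neg q$. So $B$ does not prove the sentence of Proposition 2(b).

In the second case, we interpret types by non-empty preorders, and function types by the monotone maps with the pointwise order. Interpret $\mathsf{Bool}$ by $\{0,1\}$ with all pairs related, and $\mathsf{ind}$ by the discrete order on $\mathbb N$. Every map into $\mathsf{Bool}$, or into a type $\tau\to\mathsf{Bool}$, is then monotone. In particular, true equality is available at every type. Application and abstraction preserve monotonicity. So this is a classical Henkin model of the kernel with $\mathsf{Ext}$, $\mathsf{Inf}$ and $\mathsf{EM}$.

Consider the predicate

$$
p:=\lambda f_{\alpha\to\alpha\to\alpha}.\ f=(\lambda x\,y.\,x)\lor f=(\lambda x\,y.\,y).
$$

It has a witness, so one witnessed type definition proves $\exists r.\,\mathsf{Ret}(p,r)$. Now interpret $\alpha$ by the order $0<1$. The two projections are incomparable, and the constant function $0$ lies below both. A monotone retraction would send this function to a projection that lies below both projections. That is impossible, so $B$ does not prove the sentence. ∎

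The first model also shows that a definition can destroy consistency. It validates the axiom $\neg\forall q.\ \neg q\lor\neg\neg q$, so this axiom is consistent with the kernel. By Proposition 2(b), defining a two-element type then yields $\bot$.

### 5.2 A conservative mechanism

**Theorem 10.** *Let $B$ be a base that contains neither $\mathsf{Desc}$ nor $\mathsf{AC}$. Every subtype extension of $B$, with constant specification and overloading, is conservative.*

*Proof.* By Theorem 4(c), a pure sentence that is provable in the extension follows from a chain of element steps. Remove these steps from last to first by existential elimination. ∎

The third axiom of a subtype definition provides functions into the new type. Applied to a constant function $f$, it also shows that the range of $\mathsf{rep}$ is all of $p$. Hence Theorem 10 covers the original principle of the HOL system [24], which only asserts that an injection with range $p$ exists. The failure of conservativity is due to the total function $\mathsf{abs}$.

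## 6 The Logic of the Kernel with Definitions

Throughout this section $B$ is an intuitionistic standard base, for example `init_ctxt`.

### 6.1 Model construction

We regard the ordinals $\omega$ and $\omega+1$ as monoids under $\max$, with unit $e=0$.

**Lemma 11.** *Let $M$ be $\omega$ or $\omega+1$, and let $X$ be an $M$-set.*

- (a) *If $Y\subseteq X$ is closed under the action and contains a fixed element, then there is an equivariant retraction of $X$ onto $Y$.*
- (b) *If $A\in\Omega^X$ and $a\in X$ are fixed and force $A\,a$, then some fixed $r\in X^X$ forces $\mathsf{Ret}(A,r)$.*
- (c) *If $X$ has a fixed element, then $\mathsf{Desc}$ holds at $X$.*

*Proof.* (a) Let $a\in Y$ be fixed. Put $h(x):=xi$ for the least $i$ with $xi\in Y$, and $h(x):=a$ if there is no such $i$. Then $h$ maps into $Y$ and is the identity on $Y$.

We check that $h(xm)=h(x)m$. If there is no $i$ for $x$, there is none for $xm$, and both sides are $a$. Otherwise let $i$ be least for $x$. If $m\ge i$, then $xm\in Y$ and both sides are $xm$. If $m<i$, then $i$ is also least for $xm$, and both sides are $xi$.

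(b) Since $A$ is fixed, the set $Y:=\{x\mid A(e,x)=M\}$ is closed under the action. Apply (a).

(c) The map that sends $x$ to the value of $\lambda y.\ y=x$ is equivariant and injective. Its image contains a fixed element. By (a), the map has an equivariant left inverse, which serves as $\iota$. ∎

Let $\mathcal M$ be the model with $M=\omega+1$, with all non-empty $M$-sets, and with $\mathbb N$ for $\mathsf{ind}$. Every element of the form $x\omega$ is fixed.

**Proposition 12.** *The axioms $\mathsf{Ext}$, $\mathsf{Inf}$, $\mathsf{Desc}$ and $\mathsf{WR}$ are valid in $\mathcal M$. So is every sentence in $\mathrm{Def}(B)$.*

*Proof.* The first three axioms hold by Section 2.6 and Lemma 11(c).

Since $\omega$ absorbs all elements of $M$, a valuation $\rho$ forces $\neg\neg q$ iff $\rho\omega$ forces $q$. For $\mathsf{WR}$ it therefore suffices to force $\mathsf{Split}(A)$ for fixed $A$. If some $x$ forces $A\,x$, then so does the fixed element $x\omega$, and Lemma 11(b) applies.

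If $\varphi\in\mathrm{Def}(B)$, then $\neg\neg\varphi$ is valid by Theorem 8. As $\varphi$ is a sentence, it is valid too. ∎

Interpret $\alpha$ by $\mathbb N$. Then predicate variables over $\alpha$ denote families of up-sets of $\omega+1$, and function variables over $\alpha$ denote ordinary functions. For a first-order formula, the clauses of Section 2.6 show that $\rho m$ forces it iff it holds at world $m$ of the corresponding Kripke model.

We write $\mathcal K$ for this Kripke frame. It has worlds $\omega+1$, constant domain $\mathbb N$, true equality and rigid functions.

### 6.2 Propositional logic

Gödel–Dummett logic is intuitionistic propositional logic with the schema $(q_1\Rightarrow q_2)\lor(q_2\Rightarrow q_1)$. It is complete for finite linear Kripke frames [10]. We read propositional letters as variables of type $\mathsf{Bool}$.

**Theorem 13.** *Let $B$ be an intuitionistic standard base. The propositional formulas in $\mathrm{Def}(B)$, and those in $\mathrm{Def}^{w}(B)$, are exactly the theorems of Gödel–Dummett logic. In particular, no definitional extension of $B$ proves $\mathsf{EM}$.*

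*Proof.* Every such theorem lies in $\mathrm{Def}^{w}(B)$ by Proposition 2(d). Any other formula fails in a finite linear Kripke model. Repeating the last world gives a countermodel on $\omega+1$. By Proposition 12, the formula is not in $\mathrm{Def}(B)$. ∎

### 6.3 First-order logic

We read first-order formulas with equality over a type variable $\alpha$, with variables for the function and predicate symbols.

Let $Z_\omega$ be classical higher-order arithmetic. It has a sort $0$ of numbers and a sort $n+1$ of sets of objects of sort $n$. Its axioms are Robinson's axioms, induction, extensionality and full comprehension. Let $Z_n$ be its restriction to the first $n$ sorts. We use the standard facts that $Z_\omega$ proves $\mathrm{Con}(Z_n)$, and that for $n\ge2$ the theory $Z_n$ does not.

Let $Q$ be the conjunction of Robinson's axioms for $0,s,+,\times$ and of $\forall x\,y.\ x=y\lor x\ne y$. We take the predecessor axiom in the form $\forall x.\ x=0\lor\exists y.\ x=s\,y$. Put

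$$
\mathsf{Nat}\,x:=\forall X.\ X\,0\land(\forall y.\ X\,y\Rightarrow X\,(s\,y))\Rightarrow X\,x.
$$

Proposition 2(c) implies that quantifiers preserve decidability. Indeed, let $q(x)$ be decidable. There is an $x_0$ such that $\exists x.\,q(x)$ is equivalent to $q(x_0)$, so it is decidable. The formula $\forall x.\,q(x)$ is equivalent to $\neg\exists x.\,\neg q(x)$, so it is decidable too.

**Lemma 14.** *If $Z_\omega$ proves a first-order arithmetical sentence $\psi$, then the definition of Proposition 2(c) proves $Q\land(\forall x.\,\neg\neg\mathsf{Nat}\,x)\Rightarrow\psi$.*

*Proof.* Assume the antecedent. Interpret sort $0$ by $\tau_0:=\alpha$ and sort $n+1$ by $\tau_{n+1}:=\tau_n\to\mathsf{Bool}$. Interpret equality and membership by

$$
\begin{aligned}
x\sim_0y&:=(x=y),\\
x\in_nX&:=\neg\neg\exists y.\ y\sim_nx\land X\,y,\\
X\sim_{n+1}Y&:=\forall x.\ (x\in_nX\Leftrightarrow x\in_nY).
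\end{aligned}
$$

Translate connectives and quantifiers by the Gödel–Gentzen negative translation. All translated formulas are stable under double negation, so classical logic is preserved.

Each $\sim_n$ is an equivalence relation that is respected by membership, and hence by all translated formulas. Extensionality holds by definition. For a translated formula $q(x)$, stability and respect for $\sim_n$ show that $x\in_n(\lambda y.\,q(y))$ is equivalent to $q(x)$. This gives comprehension.

Robinson's axioms follow from $Q$. For induction, suppose that $\lambda x.\ x\in_0X$ holds of $0$ and is closed under $s$. Then it holds of all $x$ with $\mathsf{Nat}\,x$, and by stability it holds of all $x$.

So the negative translation of $\psi$ is provable. All first-order arithmetical formulas are decidable, and are therefore equivalent to their translations. ∎

**Lemma 15.** *For each first-order formula $\chi\in\mathrm{Def}(B)$, the theory $Z_\omega$ proves that $\chi$ is valid on $\mathcal K$.*

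*Proof.* By Theorem 8, the double negation of the closure of $\chi$ has a derivation from instances of $\mathsf{Ext}$, $\mathsf{Inf}$, $\mathsf{Desc}$ and $\mathsf{WR}$ that does not use INST_TYPE. Fix this derivation, and interpret its type variables by $\mathbb N$ in $\mathcal M$.

Only finitely many types and terms occur. The sets $M$ and $\Omega$ are countable, and each exponential is a set of function graphs. So each type that occurs is coded in some sort of $Z_\omega$, and each term has a definable denotation.

The verification of each rule application can be carried out in $Z_\omega$. So can the proofs of Lemma 11 and Proposition 12 at these types. They use no choice, since the retraction is defined by taking a least index. Finally, $Z_\omega$ proves that forcing agrees with Kripke truth for each subformula of $\chi$. ∎

For an arithmetical sentence $\psi$ and a unary predicate symbol $P$, put

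$$
\chi_\psi\ :=\ Q\Rightarrow\big(\psi\lor\exists x.\ (P\,x\Rightarrow P\,(s\,x))\big).
$$

**Theorem 16.** *Let $B$ be an intuitionistic standard base. Let $\Lambda$ be the set of first-order formulas in $\mathrm{Def}(B)$, or the set of those in $\mathrm{Def}^{w}(B)$.*

- (a) *For each first-order arithmetical sentence $\psi$, we have $\chi_\psi\in\Lambda$ iff $Z_\omega\vdash\psi$.*
- (b) *$\Lambda$ is not axiomatisable by finitely many schemata over intuitionistic first-order logic with equality.*

*Proof.* (a) Let $Z_\omega\vdash\psi$. We use the two witnessed definitions of Proposition 2(b) and (c), and assume $Q$. The formula $\neg\mathsf{Nat}\,x$ is decidable by Proposition 2(b), and hence so is $\exists x.\,\neg\mathsf{Nat}\,x$. If the latter is false, Lemma 14 gives $\psi$.

Otherwise, take $u$ with $\neg\mathsf{Nat}\,u$. Put $A:=\lambda x.\ \neg\mathsf{Nat}\,x\land P\,x$. By Proposition 2(c), there is a $v$ such that $A\,y\Rightarrow A\,v$ for all $y$. There are two cases.

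- If $\neg\neg\mathsf{Nat}\,v$, then $\neg A\,v$, and so $\neg P\,u$. Hence $P\,u\Rightarrow P\,(s\,u)$.
- If $\neg\mathsf{Nat}\,v$, then $v=s\,y$ for some $y$, and $\neg\mathsf{Nat}\,y$. So $P\,y$ implies $A\,y$, hence $A\,v$, and hence $P\,(s\,y)$.

This proves $\chi_\psi$.

Conversely, consider the model on $\mathcal K$ with the standard arithmetical operations, in which $P\,n$ holds exactly at the worlds greater than $n$. World $0$ satisfies $Q$. It satisfies no implication $P\,n\Rightarrow P\,(n+1)$, because world $n+1$ refutes it. An arithmetical sentence holds at a world iff it is true. This argument shows, in $Z_2$, that

$$
\text{if }\chi_\psi\text{ is valid on }\mathcal K\text{, then }\psi. \tag{4}
$$

Now apply Lemma 15.

(b) Suppose that the substitution instances of finitely many formulas axiomatise $\Lambda$. These formulas belong to $\Lambda$. By Lemma 15, some $Z_n$ with $n\ge2$ proves that all of them are valid on $\mathcal K$.

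The theory $Z_2$ defines truth in these countable Kripke models. It proves that validity on $\mathcal K$ is preserved by substitution and by intuitionistic inference. So $Z_n$ proves the validity of each member of $\Lambda$.

By (a), $\chi_{\mathrm{Con}(Z_n)}$ is a member. By (4), $Z_n$ then proves $\mathrm{Con}(Z_n)$, which contradicts Gödel's second incompleteness theorem. ∎

### 6.4 Witnesses

Theorems 9, 13 and 16 hold for both forms of type definition. Theorem 8 needs the existential premise.

**Proposition 17.** *For an intuitionistic standard base $B$, the sentence $\mathsf{WR}$ lies in $\mathrm{Def}(B)$ but not in $\mathrm{Def}^{w}(B)$.*

*Proof.* The first claim is Proposition 3. For the second, take $M=\omega$, all $M$-sets with a fixed element, and $\mathbb N$ for $\mathsf{ind}$. By Lemma 11(c), this model validates $B$.

We show that it validates $\mathrm{Def}^{w}(B)$. By Theorem 4(b), it suffices to force a given explicit chain under a given assignment to the type variables. Start with a valuation whose values are all fixed. Suppose that it forces $H_1,\dots,H_{i-1}$. Then it forces $A_i\,w_i$, and the values of $A_i$ and $w_i$ are fixed. For an element step, give $z_i$ the value of $w_i$. For a retraction step, give $z_i$ the fixed value from Lemma 11(b). The new valuation forces $H_1,\dots,H_i$, and its values are still fixed.

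However, $\mathsf{WR}$ fails at $\mathbb N$. Define $A\in\Omega^{\mathbb N}$ by

$$
A(m,x):=\{k\mid x\le\max(m,k)\}.
$$

The translate $A\cdot m$ holds of $x$ iff $x\le m$, so it is inhabited. Elements of $\mathbb N^{\mathbb N}$ are ordinary functions and are fixed. If $r$ forced $\mathsf{Ret}(A\cdot m,r)$, then $r(m+1)\le m$. Acting by $m+1$ would also give $r(m+1)=m+1$, which is impossible.

So no $A\cdot m$ forces $\mathsf{Split}$, and $A$ forces $\neg\mathsf{Split}(A)$. ∎

## 7 Related Work

Pitts [24] justifies the definitional mechanisms of HOL by standard models, and Kumar et al. [19] mechanise such an argument. Kunčar and Popescu [21] treat overloading. Åman Pohjola and Gengelbach [2] mechanise and correct their construction, and [15] makes it incremental. In these models every non-empty subset is a retract, so they do not distinguish the principles studied here.

The closest earlier result is the conservativity theorem of Kunčar and Popescu [20]. The idea of unfolding a defined type to a predicate on its host type is theirs. They work with Hilbert choice, and their formulas may mention the choice constant. Gengelbach and Weber [16] obtain relative conservativity through a Henkin-style semantics, also above initial HOL. Interpreting types by relations goes back to Gandy [14], and Popescu and Traytel [25] develop relativisation to partial equivalence relations for HOL. Our translation adapts these ideas to bases without excluded middle, choice or extensionality, and records which assumptions the unfolding needs.

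Andrews [3] shows by general models that description is independent of classical type theory. The preorder model in Theorem 9 is an argument of the same kind.

The connection between retracts and classical logic is known from the study of injective objects. Aczel et al. [1] show that injectivity of a two-element set implies weak excluded middle, which is the content of Proposition 2(b). Escardó [11] proves that all pointed types are algebraically injective iff excluded middle holds. Proposition 2(a) is a closed instance of that phenomenon. In his setting types may depend on terms. The restriction of HOL to closed predicates is what leaves room for an intermediate logic.

Bell [7, 8] derives weak excluded middle and Dummett's schema from Hilbert's $\varepsilon$-operator in intuitionistic settings, and Proposition 2(d) follows his pattern. Baaz and Zach [6] study $\varepsilon$-operators over intermediate logics, including the formula of Proposition 2(c). Park [23] shows that global choice does not imply excluded middle in a dependent type theory without propositional extensionality. The HOL kernel has propositional extensionality, so there choice does imply excluded middle.

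Monoids whose actions are all injective are studied by Feller and Gantos [12] and by Fountain [13]. Lemma 11(a) is an elementary case of the constructions in that theory. The use of a descending sequence of truth values to enforce standard arithmetic, as in $\chi_\psi$, comes from work on first-order Gödel logics by Baaz, Leitsch and Zach [5] and by Hájek [17].

## 8 Conclusion

Over the bases of Section 2.3, the definitional mechanisms with the existential premise add exactly the axiom $\mathsf{WR}$ and double negation elimination for sentences. With witnessed type definitions, they add exactly the consequences of explicit chains. In both cases, constant specification and overloading contribute no further theorems in the base language.

A proof in the HOL kernel that uses no axiom therefore need not be constructive. Subtype definitions restore conservativity over the kernel, while keeping constant specification and overloading.

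We leave open whether $\mathrm{Def}^{w}(B)$ also has a description by one axiom in the style of Theorem 8, and whether the two forms of type definition differ on first-order formulas.
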